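# Self-Normalization for Fixed Weights: A Sharp Criterion at Exponential Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalizing networks are meant to keep each neuron at zero mean and unit variance without normalization layers. Their theory assumes that the neurons of every layer are independent and share one mean and one variance. We remove both assumptions from the hidden layers, and we do not assume random weights. First, we prove that Gaussian moment propagation is asymptotically exact at bounded depth for all deterministic weights that satisfy an incoherence condition. Second, we treat incoherent, spread-out, nearly orthogonal weights. With dropout and under two slope conditions, one $2\times2$ Jacobian decides self-normalization. If it is stable, every such network of width $n$ stays normalized for $e^{cn}$ layers. If it is unstable, normalization fails for some such network whose rows all have sum zero and norm one. For the SELU, this Jacobian has the eigenvalue $1.077$, so the SELU alone is not self-normalizing. Alpha dropout restores stability at a critical rate between $0.050$ and $0.051$. A scaled $\tanh$ is self-normalizing at every positive dropout rate.

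## Introduction

Klambauer, Unterthiner, Mayr and Hochreiter [1] proposed that an activation function can take over the work of batch normalization. They fix the weights, regard the data as random, and ask for the mean and variance of each neuron. This question also makes sense after training, when the weights are no longer a random sample. Their answer is a contraction theorem for a map of two real variables. To pass from the network to this map, they assume that the activations in each layer are independent and have equal moments.

Most later theory uses random weights instead. Mean-field theory follows variances and correlations at initialization [2, 3, 4]. Lu, Gould and Ajanthan [5] control norms for Haar orthogonal weights. Joudaki, Daneshmand and Bach [6] obtain depth-uniform bounds for random networks with batch normalization, under a mixing assumption. For a single draw of Gaussian weights, covariance recursions appear in [8], and Wu et al. [9] prove the accuracy of cumulant propagation at fixed depth for polynomial activations.

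Less is known for non-random weights. Goldt et al. [7] prove a central limit theorem for one nonlinear layer and conjecture a deep version. Dudeja, Lu and Sen [10] treat iterations with semirandom matrices. Gorini, Jones, Kunisky and Pesenti [11] treat deterministic delocalized matrices. Both results concern a bounded number of steps.

We answer the question of [1] for a deterministic class of weights, at depths exponential in the width. We know of no earlier normalization theorem for nonlinear networks of this kind. The answer differs from the prediction in [1]. Zero row sums remove a mean that all neurons share, but they need not remove a difference between the means of two groups of neurons. Such a difference changes the variances, and these feed back into the means. For the SELU this loop is unstable unless dropout damps it.

## Self-normalization for Fixed Weights

**Networks and units.** We consider deterministic $n\times n$ matrices $W_1,\dots,W_L$ and the network
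$$h_0=x,\qquad z_t=W_th_{t-1},\qquad h_{t,i}=H(z_{t,i},\xi_{t,i}).$$
The dropout masks $\xi_{t,i}\in\{0,1\}$ are independent of each other and of $x$. They equal $1$ with probability $q=1-p$. The function $H$ is Lipschitz in $z$, and we call $(H,p)$ a *unit*. For standard normal $Z$, let $\mu(m,s)$ and $\nu(m,s)$ be the mean and variance of $H(m+\sqrt sZ,\xi)$. The unit is *normalized* if $\mu(0,1)=0$ and $\nu(0,1)=1$.

As in [1], $\omega$ is the sum of a weight row and $\tau$ is its sum of squares. Apart from the operator norm, all norms are normalized:
$$\|v\|^2=\tfrac1n\sum_i v_i^2,\qquad \|M\|_F^2=\tfrac1n\sum_{i,j}M_{ij}^2,\qquad \|M\|_4^4=\tfrac1n\sum_{i,j}M_{ij}^4 .$$
We compare laws by
$$\operatorname{dist}(X,Y)=\sup\{|\mathbb Ef(X)-\mathbb Ef(Y)|:\ |f'(z)|\le1+|z|\}.$$
This distance controls the law of a net input, and also the mean and variance of its activation.

**Conditions on the weights.** Conditions on single rows cannot suffice, since all rows might be equal. We use conditions on the possible Jacobians between nearby layers. A *gated product* from layer $l$ to layer $t>l$ is a matrix
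$$W_tG_{t-1}W_{t-1}\cdots W_{l+1}G_l,$$
where the $G_k$ are diagonal with entries in $[-1,1]$. For $t=l$ it is the identity.

**Definition 1 (Admissible weights).** The weights are *$(T,\delta)$-incoherent* if (W1) holds, and *$(K,T,\delta)$-admissible* if (W1)–(W3) hold.

- **(W1)** Let $l\le k\le t\le l+T$. If $P$ is a gated product from $l$ to $t$ and $Q$ is one from $l$ to $k$, then $\|PQ^\top\|_4\le\delta$. For $k=t$ the diagonal is omitted.
- **(W2)** $\|W_t\|_{\rm op}\le1+\delta$, and the average $\|W_t\|_F^2$ of $\tau$ is at least $1-\delta$.
- **(W3)** Every gated product over $1$ to $T$ layers is within $\delta$, in $\|\cdot\|_F$, of a matrix whose rows and columns $w$ all satisfy $n\sum_jw_j^4\le K$.

Condition (W1) says that few pairs of distinct neurons have strongly aligned gradients. Condition (W3) says that influence is spread over the layer. Nothing is required of $\omega$. The conditions are generic, and they survive arbitrary weight changes of small constant relative size.

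**Proposition 1 (Generic weights).** *For $\Lambda\ge2$, $T$ and $\delta\in(0,1)$ there are $c,\delta'>0$ such that the following holds for large $n$ and $L\le e^{cn}$. Let the $O_t$ be independent Haar matrices in $SO(n)$, and fix $M_t$ with $\|M_t\|_{\rm op}\le\Lambda$. With probability at least $1-e^{-cn^2}$, all weights with $\|W_t\|_{\rm op}\le\Lambda$ and $\|W_t-O_tM_t\|_F\le\delta'$ are $(T,\delta)$-incoherent. If moreover $M_t=I$ and $\|W_t\|_{\rm op}\le1+\delta$, they are $(4,T,\delta)$-admissible.*

By rotation invariance, the Gaussian initialization of [1] is therefore incoherent with high probability.

**Definition 2 (Self-normalizing unit).** A normalized unit is *self-normalizing* if for all $K,\varepsilon>0$ there are $T$ and $\delta,c>0$ with the following property. Let $L\le e^{cn}$, and let the weights be $(K,T,\delta)$-admissible. Let $\mathbb E\|x-x'\|^2\le\delta^2$, where $x'$ has independent coordinates with mean $0$, variance $1$ and fourth moments at most $K$. Then
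$$\frac1n\sum_{i=1}^n\operatorname{dist}(z_{t,i},Z)\le\varepsilon\qquad\text{for all }t\le L .$$

The window $T$ and the tolerance $\delta$ depend on neither width nor depth. Layers more than $T$ apart may be related in any way.

**Removing the independence assumption.** Put $a=\partial_m\mu$, with $a=0$ if $s=0$, and put $d=\nu-a^2s\ge0$. The *Gaussian model* of the network starts from $\hat h_0\sim\mathcal N(\mathbb Ex,D_0)$, where $D_0=\operatorname{Cov}x$, and continues by
$$\hat z_t=W_t\hat h_{t-1}\sim\mathcal N(m_t,\Sigma_t),\qquad \hat h_t=\mu(m_t,s_t)+A_t(\hat z_t-m_t)+D_t^{1/2}g_t. \tag{1}$$
Here $s_t$ is the diagonal of $\Sigma_t$, $A_t=\operatorname{diag}a(m_t,s_t)$, $D_t=\operatorname{diag}d(m_t,s_t)$, and the $g_t$ are independent standard Gaussian vectors. In the next theorem some or all masks may be constants. At such neurons, $\mu,\nu,a,d$ are computed with the constant mask.

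**Theorem 1 (Gaussian neurons for fixed weights).** *For every unit and all $\Lambda,T,\varepsilon$ there is $\delta>0$ with the following property. Let the weights be $(T,\delta)$-incoherent with $\|W_t\|_{\rm op}\le\Lambda$. Let $x$ have independent coordinates, with $\|\mathbb Ex\|\le\Lambda$ and centered fourth moments at most $\Lambda$. Assume $|m_{t,i}|\le\Lambda$ wherever the mask is random. Then*
$$\frac1n\sum_i\operatorname{dist}\big(z_{t,i},\mathcal N(m_{t,i},s_{t,i})\big)\le\varepsilon\qquad\text{for }t\le T.$$

The theorem needs neither orthogonality nor dropout, and it covers the ReLU and the SELU. It is proved in Section A2.1.

**The Jacobian that decides stability.** For a normalized unit, let
$$J=\begin{pmatrix}\partial_m\mu&\partial_s\mu\\ \partial_m\nu&\partial_s\nu\end{pmatrix}(0,1).$$
Let $\rho$ be the larger of the spectral radii of $J$ and $\operatorname{diag}(-1,1)J$. In [1], the first column of this matrix is multiplied by $\omega\approx0$. Our main theorem shows that the whole matrix matters.

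**Theorem 2 (Self-normalization at exponential depth).** *Let a normalized unit satisfy*

- **(U1)** *$\kappa:=\mathbb E\psi(Z)^2<1$, where $\psi(z)=\mathbb EH(z,\xi)$;*
- **(U2)** *$\sup_m|a(m,1)|<1$, and $\limsup_{|z|\to\infty}|\partial_zH(z,\xi)|<1$ for $\xi=0,1$.*

*If $\rho<1$, the unit is self-normalizing.*

Condition (U1) only says that the mask has an effect.

*Proof sketch (details in Section A2.2).* Theorem 1 cannot simply be iterated, because its errors are amplified in each layer. We restart the Gaussian model from the realized activation vector instead. Call this vector good if the restarted model comes close to $\mathcal N(0,I)$. A Lyapunov function for $(m_t,\Sigma_t)$ shows that the model then comes arbitrarily close. Since a Gaussian vector is good, the network produces another good vector after a fixed number of layers. Concentration over the masks makes the failure probability of each round exponentially small. ∎

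**Theorem 3 (Instability).** *Let a normalized unit have $\rho>1$. There is $\varepsilon>0$ such that for all $T,\delta$ there is a depth $L$ with the following property. For every large even $n$ there are*

- *$(8,T,\delta)$-admissible weights with $\omega=0$ and $\tau=1$ in every row, and*
- *an input with independent Gaussian coordinates, whose means and variances are within $\delta/2$ of $0$ and $1$,*

*such that $\frac1n\sum_i\operatorname{dist}(z_{L,i},Z)\ge\varepsilon$. In particular, the unit is not self-normalizing.*

The proof is in Section A2.3. Under (U1) and (U2), only the boundary case $\rho=1$ remains undecided.

## Comparison of Activation Functions

**SELU with alpha dropout.** Recall that $\operatorname{selu}z=\lambda z$ for $z>0$ and $\operatorname{selu}z=\beta(e^z-1)$ otherwise, where $\lambda\approx1.050701$ and $\beta\approx1.758099$. The unit of [1] is
$$H(z,\xi)=\frac{\xi(\operatorname{selu}z+\beta)-q\beta}{\sqrt{qN}},\qquad N=1+p\beta^2 .$$
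The *capped* unit uses the minimum of $\operatorname{selu}$ and a constant, and is then normalized affinely.

**Theorem 4 (Critical dropout rate).** *There is $p_c\in(0.050,0.051)$ such that:*

1. *For $0\le p<p_c$, the SELU with alpha dropout is not self-normalizing.*
2. *For $0.055\le p\le0.62$, it is self-normalizing.*
3. *For every $p\in(p_c,1)$, the capped unit is self-normalizing if the cap is large enough.*
4. *For every $p\in(0,1)$ and $k>0$, the normalized multiple of $\xi\tanh(kz)$ is self-normalizing.*

| unit | $p$ | $\rho$ | self-normalizing |
|---|---|---|---|
| SELU | $0$ | $1.077$ | no |
| SELU | $0.05$ | $1.001$ | no |
| SELU | $0.10$ | $0.934$ | yes |
| scaled $\tanh$ | any in $(0,1)$ | $<1$ | yes |

The rates $0.05$ and $0.10$ are the two that [1] recommends on empirical grounds. We do not claim that the threshold explains this choice.

## Conclusion

A network with fixed weights and dependent neurons can normalize itself over exponentially many layers. The relevant quantity is the full mean–variance Jacobian. By this criterion the SELU needs dropout of more than five percent.

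Our results concern the forward pass and all but a small fraction of the neurons in each layer. Like the fixed-point theorem of [1], Theorem 2 is local in the input law. Its constants are not explicit, and we know no efficient test for (W1) and (W3). We leave open the uncapped SELU for $p_c\le p<0.055$ and for $p>0.62$, as well as stable units without dropout at unbounded depth.

# Appendix

Section A1 fixes conventions and quotes standard facts. Sections A2.1–A2.4 prove the theorems. Section A2.5 proves the lemmata they use, and Proposition 1.

## A1 Background

**Conventions.** We write $o(1)$ for a quantity that tends to $0$ with $\delta$ when all other parameters are fixed. The convergence is uniform in $n$, the weights, the input and the position in the network. For matrices, $o(1)$ refers to $\|\cdot\|_F$. "Almost all $i$" means all but $o(1)n$ indices. The entrywise product is $\circ$. We put $\|v\|_1=\frac1n\sum|v_i|$ and $\|M\|_*=\frac1n\operatorname{tr}|M|\le\|M\|_F$.

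Under (W2), each $W_t$ is within $o(1)$ of its orthogonal polar factor. Together, (W1) and (W2) force $n\ge(1-\delta)^2\delta^{-4}$, so that $n\to\infty$ as $\delta\to0$.

Unrolling (1) gives
$$\Sigma_t=\sum_{k<t}R_{t,k}D_kR_{t,k}^\top,\qquad R_{t,k}=W_tA_{t-1}\cdots A_{k+1}W_{k+1}. \tag{2}$$
Under the hypotheses of Theorem 1, induction shows that $A_t$, $D_t$ and $\Sigma_t$ have bounded operator norms for $t\le T$.

**Standard facts.**

- **(F1)** Gaussian vectors $Y,Y'$ with covariances $S,S'$ can be coupled with $\mathbb E\|Y-Y'\|^2\le\|\mathbb EY-\mathbb EY'\|^2+\|S-S'\|_*$. This follows from the inequality $\|\sqrt S-\sqrt{S'}\|_F^2\le\|S-S'\|_*$ of [14].
- **(F2)** Let $X,X'$ be independent standard Gaussian vectors and $X_r=rX+\sqrt{1-r^2}X'$. Then $\operatorname{Cov}(f(X),g(X))=\int_0^1\mathbb E\,\nabla f(X)\cdot\nabla g(X_r)\,dr$ [12, 13].
- **(F3)** Consider at most $Tn$ independent variables and an event of probability at least $1/4$. For large $n$, the Hamming distance to the event exceeds $\zeta n$ with probability at most $e^{-cn}$, where $c=c(\zeta,T)>0$ [15].
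- **(F4)** Let a function of $T$ independent Haar matrices in $SO(n)$ be $C$-Lipschitz for $\|\cdot\|_F$. It exceeds its mean by $\eta$ with probability at most $e^{-cn^2}$, where $c=c(\eta,C,T)>0$ and $n\ge3$ [16].

**Observables.** Start two copies of the network from a pair $Y=(Y^1,Y^2)$ of vectors in one layer, and run them with arbitrary fixed masks. An *observable* is a function
$$F(Y)=\frac1n\sum_if_i(z^1_{t,i},z^2_{t,i}),\qquad t\le T,\quad|\nabla f_i(z)|\le1+|z|.$$
It satisfies
$$|F(Y)-F(Y')|\le C(1+\|Y\|+\|Y'\|)\,\|Y-Y'\|. \tag{3}$$
We write $Y\approx Y'$ if $\mathbb EF(Y)=\mathbb EF(Y')+o(1)$ uniformly over observables. A single vector $h$ stands for the pair $(h,h)$.

This relation is transitive, and it is preserved when both sides pass through a further layer. By (3), it holds if second moments are bounded and $\mathbb E\|Y-Y'\|^2=o(1)$ in some coupling.

**Patterns.** A random mask on a very large activation is not a small perturbation, so we condition on such masks. Fix a level $B$ and a deterministic starting vector. Run (1), and in each layer *freeze* the masks of the neurons with $|m_{t,i}|>B$ at given values. The resulting assignment is a *$B$-pattern*.

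The frozen set of a layer depends only on values frozen earlier. Hence the patterns partition the space of masks into cylinder sets. Given a pattern, the other masks are still independent Bernoulli variables, and Theorem 1 applies.

Suppose that two runs from the same vector have masks that differ on sets $I_k$, each of at most $\zeta n$ neurons. Since $|H(z,1)-H(z,0)|\le C(1+|z|)$, every $r\ge1$ satisfies
$$\|h_t-h_t'\|\le C_t\Big(r\sqrt\zeta+\sum_{k\le t}\big\|1_{I_k}(|z_k|-r)_+\big\|\Big), \tag{4}$$
where $z_k$ belongs to the first run.

## A2 Proofs of the Theorems

### A2.1 Proof of Theorem 1

We prove by induction that
$$h_k\approx\hat h_k\qquad(k<T). \tag{5}$$
The theorem follows by taking $k=t-1$ and nearly optimal test functions $f_i$. Our tool is Lemma 1, which replaces a layer by a Gaussian vector with the same mean and covariance.

For $k=0$, write $x_i-\mathbb Ex_i$ as a nondecreasing function of a standard Gaussian variable. Such functions with bounded fourth moments form a totally bounded subset of $L^2$, by Helly's theorem and uniform integrability. They can therefore be smoothed uniformly, and Lemma 1 gives (5).

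For $k\ge1$, the induction hypothesis gives $h_k\approx H(\hat z_k,\xi_k)$. Write a random mask as the indicator that a Gaussian variable lies in a half-line, and use
$$H(z,\xi)=H(z,0)+\xi\,[H(z,1)-H(z,0)].$$
Truncate the bracket and mollify. The $L^2$ error is uniformly small, since $m_{k,i}$ and $s_{k,i}$ are bounded at these neurons. At a constant mask, mollification alone suffices. By Lemma 1 we may replace $H(\hat z_k,\xi_k)$ by a Gaussian vector with the same mean and covariance.

This vector has the same means and variances as $\hat h_k$. Write $\Sigma=\Sigma_k$, and let $\varrho_{ij}$ be the correlations of $\hat z_k$. In the Hermite expansion of an off-diagonal covariance, the linear term is $a_ia_j\Sigma_{ij}$. The remainder is at most $C\varrho_{ij}^2\sqrt{s_is_j}=C|\Sigma_{ij}\varrho_{ij}|$.

By (2) and (W1), the off-diagonal part of $\Sigma$ has $\|\cdot\|_4\le C\delta$. A row with $s_i<\eta$ has $\sum_j\Sigma_{ij}^2\le C\eta$. So the squared $\|\cdot\|_F$-distance between the two covariances is at most $C(\eta+\delta^4/\eta^2)$. Take $\eta=\delta$ and apply (F1). ∎

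### A2.2 Proof of Theorem 2

Fix $K$ and $\varepsilon$, and take $\theta$ and $B_0$ from Lemma 4. For a Gaussian model put
$$e_t^2=\|m_t\|^2+\|\sqrt{s_t}-1\|^2 .$$
Choose $T_1\ge1$ with $2\sum_{t\ge T_1}\kappa^{t-1}\le\theta^2/4$, and take the corresponding $T_2$ from Lemma 4.

**Good vectors.** Let $f(z,z')=z^2+1-\sqrt\pi\,|z-z'|$. For two independent $\mathcal N(m,s)$ variables, its expectation is $m^2+(\sqrt s-1)^2$. For standard normal variables with correlation $\varrho\ge0$, it is $2-2\sqrt{1-\varrho}\le2\varrho$.

Run two copies from $h_l=y$ with independent masks, and put
$$\Psi_l(y)=\sum_{t=T_1}^{T_2}\frac1n\sum_i\mathbb Ef(z^1_{l+t,i},z^2_{l+t,i}),\qquad \Omega_l(y)=\sum_{t=1}^{T_2}\mathbb E\|(|z^1_{l+t}|-r)_+\|^2 .$$

Let $\|y\|\le2$ and fix a $B$-pattern from $y$. We have $\|m_t\|^2\le\mathbb E\|\hat z_t\|^2\le C^t$ with $C$ independent of $B$. So at most $C^tn/B^2$ neurons are frozen in step $t$.

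Couple the unconditioned network with the conditioned one by sharing all unfrozen masks. Apply (3) and (4), and then apply Theorem 1 to the conditioned network. This gives
$$\sum_{t=T_1}^{T_2}e_t^2\le\Psi_l(y)+C_0\big(r/B+\sqrt{\Omega_l(y)}\big)+o(1), \tag{6}$$
where $C_0$ depends on $T_2$ but not on $r$ or $B$.

Put $\sigma=\theta^2/(8C_0)$. Choose $r\ge1$ with $T_2\,\mathbb E(|Z|-r)_+^2\le\sigma^2/2$, and put $B=\max(B_0,r/\sigma)$. Call $y$ *good at layer $l$* if
$$\|y\|^2\le4,\qquad\Psi_l(y)\le\theta^2/2,\qquad\Omega_l(y)\le\sigma^2. \tag{7}$$
By (6), a good vector satisfies the hypothesis of Lemma 4 for every pattern, once $\delta$ is small.

Let $\Gamma$ denote any of the three functions in (7). Each satisfies (3). By Lemma 2 there is a fixed $\Delta>0$ such that, for $g\sim\mathcal N(0,I)$, the mean $\mathbb E\Gamma(g)$ lies at least $4\Delta-o(1)$ below its bound in (7).

By Lemma 4 we can choose $T_3\ge T_2$ such that every model started from a good vector satisfies
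$$|\mathbb E\Gamma(\hat h_t)-\mathbb E\Gamma(g)|\le\Delta+o(1),\qquad\frac1n\sum_i\operatorname{dist}(\hat z_{t,i},Z)\le\frac\varepsilon2+o(1) \tag{8}$$
for $T_3\le t\le2T_3$. Put $T=2T_3$. Only $\delta$ and $c$ remain to be chosen.

**Good vectors produce good vectors.** Let $h_l=y$ be good. Condition on the pattern of the next $T_3$ layers, put $h=h_{l+T_3}$, and let $\Gamma$ refer to layer $l+T_3$.

By (5), $\mathbb E\Gamma(h)=\mathbb E\Gamma(\hat h_{T_3})+o(1)$. For $\Gamma=\|\cdot\|^2$ this uses the test functions $\mathbb E_\xi H(z,\xi)^2$ in Theorem 1. Thus $\mathbb E\Gamma(h)$ lies at least $3\Delta-o(1)$ below its bound.

Fix $\eta>0$. At unfrozen neurons the model has bounded means and variances. By Theorem 1 and Markov's inequality, there is $r'\ge1$ such that the event
$$\mathcal T=\Big\{\sum_{k\le T_3}\big\|1_{\rm unfrozen}(|z_{l+k}|-r')_+\big\|\le\eta\Big\}$$
has probability at least $3/4$.

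Let $M$ be a median of $\Gamma(h)$. Both $\mathcal T\cap\{\Gamma(h)\le M\}$ and $\mathcal T\cap\{\Gamma(h)\ge M\}$ have probability at least $1/4$. The norm $\|h\|$ is deterministically bounded. By (F3), (3) and (4),
$$|\Gamma(h)-M|\le C(r'\sqrt\zeta+\eta)$$
with probability at least $1-2e^{-c_1n}$.

Choose first $\eta$ and then $\zeta$ so that the right side is at most $\Delta/2$. Since $\Gamma(h)$ is bounded, $|M-\mathbb E\Gamma(h)|\le\Delta/2+o(1)$. Therefore $h$ is good with probability at least $1-6e^{-c_1n}$. This holds for every pattern, and hence also without conditioning on the pattern.

**The input is good.** By (5) with $k=0$, we have $\mathbb E\Gamma(x')=\mathbb E\Gamma(g)+o(1)$. Clip the coordinates of $x'$ at $\pm r''$ to obtain $x''$. By (3), both $\mathbb E|\Gamma(x)-\Gamma(x'')|$ and $\mathbb E|\Gamma(x')-\Gamma(x'')|$ are at most $C(\delta+1/r'')$. By (F3), $\Gamma(x'')$ concentrates at its mean. Since $r''$ is arbitrary, $x$ is good with probability $1-o(1)$.

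**All layers.** For $t<T_3$, the claim follows from $x\approx g$ and Lemma 2.

For $t\ge T_3$, choose the multiple $l$ of $T_3$ with $T_3\le t-l<2T_3$. Put $c=c_1/2$. By a union bound, $h_l$ is good with probability at least $1-o(1)-6Le^{-c_1n}=1-o(1)$. Given a good $h_l$ and a pattern, Theorem 1 and (8) bound the average distance in layer $t$ by $\varepsilon/2+o(1)$. The distance is convex under mixtures, so only the event that $h_l$ is not good remains.

By (U2), $|H(z,\xi)|\le\gamma|z|+C$ for some $\gamma<1$. For small $\delta$ this gives $\|z_t\|\le C+2\|x\|$ at every depth. Since $\mathbb E\|x'\|^4\le K$, an event of probability $o(1)$ contributes $o(1)$. ∎

### A2.3 Proof of Theorem 3

Choose $\sigma=\pm1$ such that $\operatorname{diag}(\sigma,1)J$ has spectral radius above $1$. Consider the map
$$\Phi(m,s^+,s^-)=\Big(\tfrac\sigma2\big[\mu(m,s^+)-\mu(-m,s^-)\big],\ \nu(m,s^+),\ \nu(-m,s^-)\Big).$$
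It is smooth near its fixed point $(0,1,1)$. On directions $(m,u,-u)$ its derivative acts as $\operatorname{diag}(\sigma,1)J$.

By the principle of linearized instability, there is a fixed small ball that is left by orbits starting arbitrarily near the fixed point. The first points outside the ball lie in a compact set. At each of them, $\mathcal N(m,s^+)$ or $\mathcal N(-m,s^-)$ has distance at least $4\varepsilon$ from $Z$, for a fixed $\varepsilon>0$. Given $\delta$, take an orbit that starts within $\delta/2$ of the fixed point, and let its $L$-th point be the first one outside.

Let $\chi$ equal $1$ on the first $n/2$ coordinates and $-1$ on the others. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and $\chi$. With independent Haar matrices $O_t,O_t'\in SO(n/2)$, put
$$W_t=(I-\Pi)(O_t\oplus O_t')(I-\Pi)+\sigma\chi\chi^\top/n .$$
Then $\|W_t\|_{\rm op}\le1$ and $W_t\mathbf 1=0$. The matrix differs from $O_t\oplus O_t'$ by a matrix of bounded rank and norm.

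With high probability, a uniform unit vector has all coordinates $O(\sqrt{\log n/n})$. So all row lengths of $W_t$ tend to $1$ uniformly, and we rescale them to be exactly $1$. Apply Proposition 1 to both blocks, together with the Lipschitz bounds in its proof. This gives realizations that are $(8,\max(T,L),\delta_n)$-admissible with $\delta_n\to0$.

Let $(m,s^+,s^-)$ be the first point of the orbit. Give $x$ the mean $\sigma m\chi$ and the variances $s^\pm$ on the two halves.

Suppose that a Gaussian vector has independent coordinates with means $\mu^\pm$ and variances $\nu^\pm$ on the two halves. Up to an $L^2$ error $o(1)$, the matrix $W_t$ maps it to a vector of the same kind, with means $\pm\frac\sigma2(\mu^+-\mu^-)$ and variances $\nu^\pm$. After applying $H$, Lemma 1 makes the coordinates Gaussian again. By induction, $z_L\approx$ the Gaussian vector described by the $L$-th point of the orbit. Its average distance from $Z$ is at least $2\varepsilon$. ∎

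### A2.4 Proof of Theorem 4

Write $\varphi=\operatorname{selu}$. Then $\psi=\sqrt{q/N}\,\varphi$ and $\mathbb E_\xi H^2=(\varphi^2+2p\beta\varphi+p\beta^2)/N$. So the unit is normalized, and (U1) holds for $p>0$.

Put $I_k=e^{k^2/2}\,\mathbb P(Z>k)$ and $\phi_0=(2\pi)^{-1/2}$. Gaussian integration gives the Jacobian at $p=0$:
$$\begin{pmatrix}j_{11}&j_{12}\\ j_{21}&j_{22}\end{pmatrix}=\begin{pmatrix}\frac\lambda2+\beta I_1&\frac12\big(\beta I_1-(\beta-\lambda)\phi_0\big)\\ 2\lambda^2\phi_0+2\beta^2(I_2-I_1)&\frac{\lambda^2}2+\beta^2(2I_2-I_1)\end{pmatrix}\approx\begin{pmatrix}0.98523&0.08883\\0.30299&0.78265\end{pmatrix}.$$
The second column agrees with [1].

For general $p$, the first row is multiplied by $\sqrt{q/N}$, and the second row has the entries $(j_{2k}+2p\beta j_{1k})/N$. All entries are positive and the diagonal entries are below $1$. Hence $\rho$ is the Perron eigenvalue of $J$, and $1-\rho$ has the sign of $\det(I-J)$. This is the sign of
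$$\big(\sqrt{N/q}-j_{11}\big)\,\frac{1-j_{22}+(\beta^2-2\beta j_{12})p}{j_{21}+2\beta j_{11}p}-j_{12}.$$
The fraction is approximately $(0.21735+2.77855p)/(0.30299+3.46427p)$. Both factors of the product are positive and increasing in $p$. The product is $0.0877$ at $p=0.050$ and $0.0893$ at $p=0.051$. This defines $p_c$, and Theorem 3 gives part 1.

For (U2), let $\phi$ be the Gaussian density and $M(y)=\mathbb P(Z>y)/\phi(y)$, which is decreasing. The function $G(m)=\mathbb E\varphi'(m+Z)$ satisfies
$$G(m)=\lambda\mathbb P(Z\le m)+\beta\phi(m)M(m+1),\qquad G'(m)=\phi(m)\big(\beta M(m+1)-\beta+\lambda\big).$$
Since $M(2)>0.42>1-\lambda/\beta>0.40>M(2.2)$, the maximum of $G$ lies in $[1,1.2]$. There $G'<0.01$, and $G(1)<1.064$. So for $p\ge0.05$,
$$0\le a(m,1)=\sqrt{q/N}\,G(m)<0.908\cdot1.07<1 .$$

The only nonzero limiting slope of $H$ is $\lambda/\sqrt{qN}$. The concave function $qN$ exceeds $\lambda^2$ at $p=0.055$ and at $p=0.62$. This gives part 2.

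Capping makes the limiting slopes zero and can only decrease $G$. As the cap grows, the affine normalization tends to the identity and the Jacobian converges. This gives part 3.

For part 4, write $H=\xi\varphi/\sqrt q$, where now $\varphi$ is a multiple of $\tanh(kz)$ with $\mathbb E\varphi(Z)^2=1$. Then $\kappa=q$, and the limiting slopes vanish. By symmetry, $J$ is diagonal. Its entries are $\sqrt q\,\mathbb E[Z\varphi(Z)]$ and $\mathbb E[Z\varphi(Z)\varphi'(Z)]$. The first lies in $(0,1)$ by Cauchy–Schwarz. So does the second, because $0<z\varphi'(z)<\varphi(z)$ for $z>0$. Finally, $a(\cdot,1)$ is a convolution of even unimodal functions and is largest at $0$. ∎

### A2.5 Lemmata and Other Tools

The first lemma uses Gaussian interpolation with a Stein kernel, a method from [12, 13]. Incoherence is what allows it to pass through the later layers.

**Lemma 1 (Gaussian replacement).** *Let the weights be $(T,\delta)$-incoherent with bounded operator norms. Let $Y$ be a pair of activation vectors in layer $k$ with $\mathbb E\|Y\|^2\le C$ and*
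$$(Y^1_i,Y^2_i)=g_i(y_i,w_i).$$
*Here $y\sim\mathcal N(0,\Sigma)$, where $\Sigma=0$ or $\Sigma=\Sigma_k$ is as in Theorem 1. The $w_i\sim\mathcal N(0,I_4)$ are independent of each other and of $y$. Assume that for every $\eta$, each $g_i$ is within $\eta$ in $L^2$ of a function whose first and second derivatives are bounded by $C_\eta$. Then $Y\approx\tilde Y$, where $\tilde Y$ is Gaussian with the mean and covariance of $Y$.*

*Proof.* **Smoothing.** If two random vectors are close in $L^2$, their Gaussian counterparts are equally close when given the same joint covariance. By (3) we may thus assume that the $g_i$ have the stated derivative bounds.

Mollifying $H$ and the $f_i$ at scale $\eta$ changes $F$ by at most $C\eta(1+\|Y\|)$. So we may assume that the derivatives of orders $1$ to $3$ are bounded by $C$ for $H$, and by $C(1+|z|)$ for $f_i$. It suffices to prove an error bound $C\delta^2$ in this case.

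**Interpolation.** Write $(y,w)$ as a linear function of a standard Gaussian vector $X$. Take $\tilde Y$ independent of $X$, and put
$$Y(\theta)=\mathbb EY+\sqrt\theta\,(Y-\mathbb EY)+\sqrt{1-\theta}\,(\tilde Y-\mathbb EY).$$
Let $\alpha,\beta,\gamma$ index the $2n$ coordinates, and define
$$\Theta_{\alpha\beta}(X)=\int_0^1\mathbb E\big[\nabla Y_\alpha(X_r)\mid X\big]\cdot\nabla Y_\beta(X)\,dr .$$
By (F2), $\mathbb E\Theta=\operatorname{Cov}Y$. Gaussian integration by parts in $\tilde Y$ and two applications of (F2) give
$$\begin{aligned}\frac d{d\theta}\mathbb EF(Y(\theta))&=\frac12\sum_{\alpha,\beta}\operatorname{Cov}\big(\partial_{\alpha\beta}F(Y(\theta)),\Theta_{\alpha\beta}\big)\\&=\frac{\sqrt\theta}2\int_0^1\mathbb E\sum_{\alpha,\beta,\gamma}\partial_{\alpha\beta\gamma}F(Y(\theta))\;\nabla Y_\gamma(X)\cdot\nabla\Theta_{\alpha\beta}(X_r)\,dr.\end{aligned}\tag{9}$$

Let $u$ be a function of $(y_i,w_i)$ and $v$ a function of $(y_j,w_j)$. Their gradients, even at different points, satisfy
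$$\nabla u\cdot\nabla v=\Sigma_{ij}\,\partial_yu\,\partial_yv+1_{i=j}\,\nabla_wu\cdot\nabla_wv .$$
Hence, if $\alpha,\beta$ belong to neurons $i,j$, then $\Theta_{\alpha\beta}$ is a sum of five terms $S_{ij}u_iv_j$ with $S\in\{\Sigma,I\}$. Here $u_i$ and $v_j$ are bounded functions of $(y_i,w_i)$ and $(y_j,w_j)$ with bounded gradients.

Apply the same identity to $\nabla Y_\gamma\cdot\nabla\Theta_{\alpha\beta}$. The triple sum in (9) then splits into a bounded number of expressions
$$\sum_{i=1}^nD^3F\,[U_1\mathbf e_i,U_2\mathbf e_i,U_3\mathbf e_i]. \tag{10}$$
The index $i$ is the neuron whose factor was differentiated. Each $U_b$ is a bounded diagonal matrix times $\Sigma$ or $I$, and acts in one of the two copies.

**Derivatives through the layers.** We bound (10) pointwise. Fix a layer $j>k$ and a copy. Let $M^b$ be the matrix whose $i$-th column is the derivative of $z_j$ in the direction $U_b\mathbf e_i$. Define $M^{bc}$ and $M^{123}$ in the same way for mixed derivatives.

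By (2), $M^b$ is a bounded linear combination of matrices $PQ^\top$, where $P$ ends in layer $j$ and $Q$ in layer $k$. Thus
$$\|M^b\|_{\rm op}\le C,\qquad\|M^b\|_4\le C\delta,\qquad\|M^b\circ M^c\|_F\le C\delta^2 .$$
The mixed derivatives vanish in layer $k+1$. With diagonal matrices $H',H'',H'''$, the chain rule maps them to the next layer by
$$\begin{aligned}M^{bc}&\mapsto W\big(H'M^{bc}+H''(M^b\circ M^c)\big),\\ M^{123}&\mapsto W\big(H'M^{123}+H''(M^{12}\circ M^3+M^{13}\circ M^2+M^{23}\circ M^1)+H'''(M^1\circ M^2\circ M^3)\big).\end{aligned}$$
The first rule gives $\|M^{bc}\|_F\le C\delta^2$. Cauchy–Schwarz in each row gives $\|(M\circ M')\mathbf 1\|\le\|M\|_F\|M'\|_{\rm op}$. So the second rule gives $\|M^{123}\mathbf 1\|\le C\delta^2$.

The same chain rule for the $f_i$ bounds (10) by $C\delta^2(1+\|Y(\theta)\|)$. Integrating (9) completes the proof. ∎

The scalar correlation estimate in the next lemma is familiar from the mean-field theory of dropout [3].

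**Lemma 2 (White input).** *Assume (W1), (W2) and a normalized unit. Start two copies from the same $g\sim\mathcal N(0,I)$, with independent masks. Then $(z^1_t,z^2_t)\approx$ a vector of independent standard normal pairs with correlation $\varrho_t\in[0,\kappa^{t-1}]$.*

*Proof.* An orthogonal matrix preserves the law of such a vector, and $W_t$ is within $o(1)$ of one. Applying $H$ gives independent pairs with means $0$ and variances $1$. Their correlation is $\sum_{j\ge1}c_j^2\varrho_t^j\in[0,\kappa\varrho_t]$, where the $c_j$ are the Hermite coefficients of $\psi$. Lemma 1 with $\Sigma=0$ makes these pairs Gaussian again, with the smoothing of Section A2.1. ∎

**Lemma 3 (Spreading).** *Assume (W2) and (W3). Let $P$ be a gated product over $1$ to $T$ layers, and let $v\ge0$ have bounded entries. Then*
$$((P\circ P)v)_i\le2\sqrt K\|v\|+o(1)\ \text{ for almost all }i,\qquad\|(P\circ P)v\|\le2\sqrt K\|v\|_1+o(1).$$
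*The bound on the entries of $v$ affects only the $o(1)$ terms.*

*Proof.* Write $P=P'+P''$ as in (W3), with $\|P''\|_F\le\delta$. The entries of $(P\circ P)v$ are bounded, so
$$(P\circ P)v\le2(P'\circ P')v+\min\{C,\,2(P''\circ P'')v\}.$$
The last vector has norm $o(1)$. The rows and columns of $P'\circ P'$ have Euclidean length at most $\sqrt{K/n}$. Cauchy–Schwarz along rows gives the first claim. The triangle inequality over columns gives the second. ∎

**Lemma 4 (Stability of the Gaussian model).** *Assume a normalized unit with (U2) and $\rho<1$, and fix $K$. There are $\theta,B_0>0$ such that for every $T_1\ge1$ there is $T_2\ge T_1$, and for every $\varepsilon'>0$ there is $T_3\ge T_2$, with the following property.*

*Let the weights be $(K,T,\delta)$-admissible. Start (1) from a deterministic vector of norm at most $2$, with any $B$-pattern, $B\ge B_0$. Suppose $e_t\le\theta$ for $T_1\le t\le T_2$. Then for $T_3\le t\le T$, each of $\hat z_t$ and $\hat h_t$ can be coupled to $\mathcal N(0,I)$ with mean squared distance at most $\varepsilon'+o(1)$.*

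*Proof.* Here the constants $C$ depend only on the unit and on $K$. The $o(1)$ terms may also depend on $B$ and $T$.

**One neuron.** There is a norm $|(m,u)|_w^2=m^2+wu^2$ in which $J$ is a strict contraction. Indeed, if $J_{12}J_{21}\ne0$, take $w=|J_{12}/J_{21}|$. Then $J$ or $\operatorname{diag}(-1,1)J$ is self-adjoint, and both have the same norm. Otherwise take $w$ very large or very small.

Choose $\gamma<1$ larger than this norm and than the quantities in (U2). For small $\eta<1/2$ and large $B_0$, every neuron satisfies
$$|\mu|\le\gamma|m|+C|\sqrt s-1|,\qquad |a|\le\gamma\ \text{ if }s\ge1-\eta. \tag{11}$$
At an unfrozen neuron, $a(\cdot,s)$ is an average of $a(\cdot,1)$ for $s\ge1$, and it is within $C\eta$ of $a(\cdot,1)$ for $1-\eta\le s\le1$. At a frozen neuron we use the limiting slopes. The probability that $m+\sqrt sZ$ lies in a fixed bounded set is $O(1/|m|)$, uniformly in $s$.

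Put $b=a^2+d-1=\nu-1-a^2(s-1)$. Call a neuron *near* if $|m|\le\eta$ and $|s-1|\le\eta$. Let $b^\flat=b$ at near neurons and $b^\flat=0$ elsewhere, and let $b^\sharp=b-b^\flat$. Put $a_*=a(0,1)$ and $d_*=1-a_*^2$. Smoothness at $(0,1)$ and the bound $\nu\le C(1+m^2+s)$ give
$$\|b_t^\flat\|+\|a_t-a_*\|+\big\|\sqrt{\min(d_t,d_*)}-\sqrt{d_*}\big\|\le Ce_t,\qquad\|b_t^\sharp\|_1\le Ce_t^2. \tag{12}$$

If $\eta$ is small enough, there is $\gamma_1\in(\gamma,1)$ such that
$$|(\mu,\,a^2u+b^\flat)|_w\le\gamma_1|(m,u)|_w+C|s-1-u|\qquad\text{for }s\ge1-\eta,\ |u|\le\eta^2. \tag{13}$$
At a near neuron, the vector on the left is $(\mu,\nu-1)-(0,a^2(s-1-u))$, and we linearize at $(0,1)$. At other neurons we use (11). If $|m|>\eta$, then $|s-1|\le\eta|m|+|s-1-u|$. If $|s-1|>\eta$, then $|s-1|\le2|s-1-u|$. This proves (13), and we now fix $\eta$.

**A lower bound on the variances.** Choose $k_0$ with $a_*^{2k_0}<\eta/2$. We claim that for small $\theta_0$,
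$$e_k\le\theta_0\ \text{ for }t-k_0\le k<t\quad\Longrightarrow\quad s_{t,i}\ge1-\eta\ \text{ for almost all }i. \tag{14}$$
By (2), $s_{t,i}$ is at least the sum, over these $k$, of the squared Euclidean lengths of row $i$ of $R_{t,k}\min(D_k,d_*)^{1/2}$.

Replace the diagonal factors one at a time by $a_*I$ or $\sqrt{d_*}I$. Each replacement changes row $i$ by a vector of squared length at most $C((P\circ P)v^2)_i$. Here $P$ is a gated product, and $v$ is bounded with $\|v\|\le C\theta_0$ by (12). By Lemma 3, this is at most $C\theta_0+o(1)$ for almost all $i$.

Almost all rows of a product of weight matrices have length $1+o(1)$. Therefore
$$s_{t,i}\ge d_*\sum_{j<k_0}a_*^{2j}-C\sqrt{\theta_0}-o(1)=1-a_*^{2k_0}-C\sqrt{\theta_0}-o(1)$$
for almost all $i$, which proves (14).

**Splitting the covariance.** Put $t_0=T_1+k_0$. Let $t>t_0$, and assume that
$$e_k\le\theta_0\qquad\text{for }T_1\le k<t. \tag{15}$$
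For $t_0\le k\le t$, let $\bar A_k$ be $A_k$ with the entries of modulus above $\gamma$ set to zero. By (11) and (14), $\bar A_k=A_k+o(1)$. By (1) and (W2),
$$\Sigma_{k+1}-I=W_{k+1}\big(\bar A_k(\Sigma_k-I)\bar A_k+\operatorname{diag}b_k\big)W_{k+1}^\top+o(1). \tag{16}$$

Let $X_k$ be the part generated by near neurons:
$$X_{t_0}=0,\qquad X_{k+1}=W_{k+1}\big(\bar A_kX_k\bar A_k+\operatorname{diag}b_k^\flat\big)W_{k+1}^\top.$$
Let $u_k$ be its diagonal. Then $X_t$ is a sum of terms $\gamma^{2(t-1-k)}P\operatorname{diag}(b_k^\flat)P^\top$ with gated products $P$. By (12) and Lemma 3, for small $\theta_0$,
$$\|X_t\|_F\le C\max_{t_0\le k<t}e_k+o(1),\qquad|u_{t,i}|\le\eta^2\ \text{ for almost all }i. \tag{17}$$

By (16) and (2), the matrix $\Sigma_t-I-X_t$ consists, up to $o(1)$, of two kinds of terms:

- the terms $\gamma^{2(t-1-k)}P\operatorname{diag}(b_k^\sharp)P^\top$ for $t_0\le k<t$;
- $t_0+1$ terms $\gamma^{2(t-t_0)}P\operatorname{diag}(v)P^\top$ that come from $\Sigma_{t_0}-I$.

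In the second kind, $\|v\|_1$ is bounded in terms of $t_0$ and independently of $B$, because $\|D_k\|_*\le\mathbb E\|\hat h_k\|^2\le C^{k+1}$. Now (12) and the second part of Lemma 3 give
$$\|s_t-1-u_t\|+\|\Sigma_t-I-X_t\|_*\le Y_t+o(1), \tag{18}$$
where
$$Y_t=C_1\gamma^{2(t-t_0)}+C_2\sum_{k=t_0}^{t-1}\gamma^{2(t-1-k)}e_k^2 .$$
Only $C_1$ depends on $T_1$. So the neurons that are not near enter the later variances at second order.

**The Lyapunov function.** Put $\mathcal L_t^2=\|m_t\|^2+w\|X_t\|_F^2$. The off-diagonal entries of $X_t$ shrink by the factor $\gamma^2$ under conjugation with $\bar A_t$. To the pairs $(m_{t,i},u_{t,i})$ we apply (13), which is valid for almost all $i$ by (14) and (17). At the other indices, the corresponding norm is at most $\gamma|m_{t,i}|$ plus a bounded term, by (11). These indices therefore add only $o(1)$. Minkowski's inequality, (W2) and (18) give
$$\mathcal L_{t+1}\le\gamma_1\mathcal L_t+C_3Y_t+o(1),\qquad Y_{t+1}=\gamma^2Y_t+C_2e_t^2 .$$

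Put $V_t=\mathcal L_t+\max\{1,C_3/(\gamma_1-\gamma^2)\}\,Y_t$. Then
$$e_t\le CV_t+o(1),\qquad V_{t+1}\le\gamma_1V_t+Ce_t^2+o(1).$$
Fix $\theta_0\le1$ so small that $e_t\le\theta_0$ implies $V_{t+1}\le\gamma_2V_t+o(1)$ with $\gamma_2<1$.

For $\theta\le\theta_0$, choose $T_2>t_0$ with $C_1\gamma^{2(T_2-t_0)}\le\theta$. The hypothesis and (17) give $V_{T_2}\le C\theta+o(1)$. Take $\theta$ to be a small multiple of $\theta_0$. This choice does not depend on $T_1$. By induction, (15) then persists, and
$$V_t\le C\gamma_2^{t-T_2}+o(1)\qquad(T_2\le t\le T).$$

Finally, $\operatorname{Cov}\hat h_t-I=A_t(\Sigma_t-I)A_t+\operatorname{diag}b_t$. By (11), (12) and (18), the means of $\hat z_t$ and $\hat h_t$ have norm at most $CV_t+o(1)$. Their covariances are within the same bound of $I$ in $\|\cdot\|_*$. Apply (F1). ∎

**Proof of Proposition 1.** On matrices of bounded operator norm, $\|\cdot\|_4^4$ is Lipschitz for $\|\cdot\|_F$. So is the distance to the set in (W3). Hence these quantities are Lipschitz functions of the weights and the gates in one window.

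First fix the gates and take $W_t=O_tM_t$. A nontrivial matrix in (W1) has the form $O_tM$ or $O_tMO_t^\top$, where $M$ is bounded and independent of $O_t$. Its entries, off the diagonal in the second case, have fourth moments $O(n^{-2})$. So the expectation of $\|\cdot\|_4^4$ is $O(1/n)$.

If $M_t=I$, each row or column of a gated product is distributed as $Mg/(\sqrt n\|g\|)$, where $g$ is standard Gaussian and $M$ is an independent contraction. The function $(\frac1n\sum_j(Mg)_j^4)^{1/4}$ has mean at most $3^{1/4}$ and Euclidean Lipschitz constant at most $n^{-1/4}$. So each row or column satisfies (W3) with $K=4$ with probability tending to $1$. Setting the others to zero changes the matrix by an amount whose expected $\|\cdot\|_F$-norm tends to $0$.

By (F4), each of these quantities exceeds a given small constant with probability at most $e^{-cn^2}$. The gates of a window have a net of size $e^{Cn}$ in the maximum norm, and there are at most $L$ windows. A union bound therefore handles all gates and windows. The Lipschitz property extends the bounds to all weights within $\delta'$, and (W2) is immediate. ∎

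## A3 References

1. G. Klambauer, T. Unterthiner, A. Mayr, S. Hochreiter. Self-normalizing neural networks. NIPS 2017. arXiv:1706.02515.
2. B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NIPS 2016.
3. S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR 2017. arXiv:1611.01232.
4. J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.
5. Y. Lu, S. Gould, T. Ajanthan. Bidirectionally self-normalizing neural networks. arXiv:2006.12169.
6. A. Joudaki, H. Daneshmand, F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.
7. S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard, L. Zdeborová. The Gaussian equivalence of generative models for learning with shallow neural networks. arXiv:2006.14709.
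8. H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375.
9. W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton, P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179.
10. R. Dudeja, Y. M. Lu, S. Sen. Universality of approximate message passing with semirandom matrices. Ann. Probab. 51, 2023.
11. N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
12. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields 143, 2009.
13. I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.
14. R. Powers, E. Størmer. Free states of the canonical anticommutation relations. Comm. Math. Phys. 16, 1970.
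15. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
16. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
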